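# A Sharp Depth Threshold for Anderson Acceleration of Sublinearly Converging Iterations

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how much depth Anderson acceleration (AA) needs to remove sublinear convergence caused by one neutral direction. We consider smooth maps on a Hilbert space whose derivative at the fixed point is the orthogonal direct sum of a simple eigenvalue $1$ and a block of norm $q<1$. At a generic point of this kind (a fold), the error of the fixed point iteration decays like $1/k$. We prove that the behavior of depth $m$ AA changes at $q=\frac{m}{m+2}$. Below this value, AA with bounded coefficients cannot converge sublinearly from the attracting side. With a coefficient cap and a sufficiently small step bound, it converges R-linearly from every nearby point on that side whose residual is nearly parallel to the neutral direction. For each larger $q$, we construct a smooth map on which AA still converges like $1/k$. The same threshold governs fixed points of multiplicity $p\ge3$, under a condition that holds for gradient iterations. Below it, the safeguarded method improves the error from $k^{-1/(p-1)}$ to $k^{-3/(2p-4)}$. Finally, for affine maps with $1-\varepsilon$ in place of the eigenvalue $1$, no safeguard or coefficient bound is needed. Below the threshold AA halves the residual every $O(\log(1/\varepsilon))$ steps, while above it some maps and initial windows require order $1/\varepsilon$ steps.

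**Keywords** Anderson acceleration · Sublinear convergence · Degenerate fixed points · Algorithmic depth

## 1 Introduction

Anderson acceleration (AA) replaces the update $x_{k+1}=g(x_k)$ by an affine combination of the last $m+1$ values of $g$, with coefficients taken from a small least squares problem. It goes back to [1] and has been a standard tool since the work of Walker and Ni [16]. Most of its theory concerns iterations that already converge linearly. Local convergence for contractions was proved in [15] under a bound on the coefficients, and the improvement in a single step was quantified in [7, 11, 12].

Acceleration is needed most when the underlying iteration converges sublinearly. Rebholz and Xiao [14] took up this case and gave a one-step bound in which a local order $r<1$ is replaced by $\frac{r+1}{2}$. Both numbers tend to one along the iteration, so the bound does not determine the asymptotic speed. Their experiments also had two different outcomes: AA appeared to make a scalar iteration converge linearly, while an iteration for Bingham flow remained sublinear at every depth tested. This raises the question of when AA changes the *type* of convergence, and what depth it needs to do so.

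We answer this question for fixed points $x^*$ at which $g'(x^*)$ splits orthogonally into a simple eigenvalue $1$ and a block of norm $q<1$. The deciding condition is

$$q<\frac{m}{m+2},\qquad\text{equivalently}\qquad m+1>\frac{1+q}{1-q}. \tag{1.1}$$

Thus the number of stored iterates must exceed the usual bound for the condition number of the nonsingular part of $I-g'(x^*)$. The dimension plays no role.

There are four main results. We describe the first three at a fold, where the unaccelerated error decays like $1/k$.

1. Under (1.1), no AA sequence with bounded coefficients converges sublinearly from the attracting side. If such a sequence approaches $x^*$ monotonically along the neutral direction, its error is $O(e^{-c\sqrt k})$ (Theorem 3.4).
2. Under (1.1), AA with a coefficient cap and a small step bound converges R-linearly when started in the region where the fixed point iteration is slow (Theorem 3.5).
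3. For every $q\in(\frac m{m+2},1)$ both statements fail. There is a smooth map on which AA saves only the constant factor $\frac{2q}{(m+2)q-m}$ in the iteration count (Theorem 4.2).
4. For affine maps with one eigenvalue $1-\varepsilon$ split off orthogonally, (1.1) separates $O(\log(1/\varepsilon))$ from order $1/\varepsilon$ steps per halving of the residual, in the worst case over maps and initial windows. This holds for AA with no safeguard and no coefficient assumption (Theorem 5.1).

We also prove versions of the first three results at higher multiplicity, under an additional condition that gradient iterations satisfy.

The closest earlier work is the following. In one dimension, depth one AA is the secant method, which converges linearly at multiple roots [6]. Linear convergence of Broyden's method for a class of singular problems is proved in [5]. AA applied to Newton's method at singular points is studied in [3], but there the underlying iteration is already linearly convergent. Garner, Lerman and Zhang [8] and Lerman and Zhang [10] determine the depth at which AA strictly improves the convergence factor of an affine contraction. Their thresholds depend only on the eigenvalues of largest modulus and concern strict improvement of the factor, whereas (1.1) concerns a change in the order of the iteration count. For $m\ge2$, unsafeguarded AA can diverge on smooth contractions, both locally [10] and globally [13], which is one reason that we assume or impose a coefficient bound for nonlinear maps.

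Several ideas in the proofs have precedents. Comparing the AA coefficients with a fixed competitor, and building slow orbits from orthogonal matrices, are both used in [10]. Our coordinates come from center manifold theory [2] and resemble the ravine decomposition of [4], where gradient descent with occasional long steps is shown to converge nearly linearly under quartic growth. The new ingredient is a functional that measures momentum along the neutral direction and is forced to grow under (1.1). It serves as an instability function in the sense of Chetaev [9].

Section 2 gives the assumptions and the algorithms. Section 3 treats depths that satisfy (1.1), and Sect. 4 shows that the threshold is sharp. Affine maps are considered in Sect. 5, followed by conclusions.

## 2 Mathematical Preliminaries

Throughout, $X$ is a real Hilbert space and $g$ is of class $C^\infty$ near a fixed point $x^*$. We set

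$$f(x)=x-g(x),\qquad M=g'(x^*).$$

A sequence $x_k\to x^*$ converges *sublinearly* if $\|x_{k+1}-x^*\|/\|x_k-x^*\|\to1$, and *R-linearly* if its error is bounded by a decaying geometric sequence. The letters $c,C$ denote positive constants, and $a\asymp b$ means $cb\le a\le Cb$.

### 2.1 Fixed Points with One Neutral Direction

**Assumption 2.1** The map $g$ has the following properties.

1. There is a unit vector $e$ with $Me=M^*e=e$, and the restriction $\Lambda$ of $M$ to $e^\perp$ has norm $q<1$.

   Let $\Pi$ be the orthogonal projection onto $e^\perp$. The implicit function theorem then gives a smooth curve $\gamma_0(t)=x^*+te+v_0(t)$ with $v_0(t)\in e^\perp$, $v_0(0)=v_0'(0)=0$ and $\Pi f(\gamma_0(t))=0$.

2. There are an integer $p\ge2$ and a number $a>0$ with $f(\gamma_0(t))=(at^p+O(t^{p+1}))e$.

3. $f'(\gamma_0(t))^*\gamma_0'(t)=O(t^{p-1})$.

We call $p$ the multiplicity of $x^*$. The generic case $p=2$ is a *fold*.

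**Remark 2.2** If $\|M\|\le1$, as in the sublinear setting of [14], then $Me=e$ already implies $M^*e=e$. For even $p$, the sign of $a$ is fixed by the choice between $e$ and $-e$. For odd $p$, the condition $a>0$ says that $x^*$ is attracting. Item 3 is automatic at a fold, because $f'(x^*)^*e=0$. It is also automatic when $g'(x)$ is self-adjoint, as one sees by differentiating item 2. The scalar test $g(x)=x/(1+x)$ of [14] is a fold.

We first replace $\gamma_0$ by a curve to which $f$ is almost tangent.

**Lemma 2.3** *Under Assumption 2.1 there are a smooth unit speed curve $\gamma$, with $\gamma(0)=x^*$ and $\gamma'(0)=e$, and a smooth function $\phi(u)=au^p+O(u^{p+1})$ such that*

$$f(\gamma(u))=\phi(u)\gamma'(u)+O(u^{2p}),\qquad f'(\gamma(u))^*\gamma'(u)=O(u^{p-1}). \tag{2.1}$$

*Proof* Consider the equation $\Pi f(x)=\langle f(x),e\rangle v_0'(t)$ for $x=x^*+te+v$ with $v\in e^\perp$. Its derivative in $v$ at $(t,v)=(0,0)$ is $I-\Lambda$, and $v_0(t)$ solves it up to $O(t^{p+1})$. It therefore has a smooth solution curve $\gamma_1$ with $\gamma_1-\gamma_0=O(t^{p+1})$, and hence $\gamma_1'-\gamma_0'=O(t^p)$. On this curve,

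$$f(\gamma_1)=\langle f(\gamma_1),e\rangle\gamma_0'=\langle f(\gamma_1),e\rangle\gamma_1'+O(t^{2p}),\qquad \langle f(\gamma_1),e\rangle=at^p+O(t^{p+1}).$$

Item 3 carries over to $\gamma_1$. Reparametrizing $\gamma_1$ by arc length gives (2.1). □

Every $x$ near $x^*$ can be written uniquely as $x=\gamma(u)+v$, with $u$ small and $v\perp\gamma'(u)$. The function $u(x)$ is smooth, and its gradient at $x^*$ is $e$. We call $\{u>0\}$ the *attracting side*, and define the transverse residual

$$\sigma(x)=f(x)-\phi(u)\gamma'(u).$$

By (2.1), $\sigma=f'(\gamma(u))v+O(\|v\|^2+u^{2p})$. Together with $\langle v,e\rangle=O(|u|\,\|v\|)$ and the invertibility of $I-\Lambda$, this gives

$$\sigma=(I-M)v+O(\|x-x^*\|\,\|v\|+u^{2p}),\qquad \|v\|\le C(\|\sigma\|+u^{2p}), \tag{2.2}$$

$$\langle\sigma,\gamma'(u)\rangle=O(|u|^{p-1}\|v\|+\|v\|^2+u^{2p}). \tag{2.3}$$

For small $\rho>0$, define the *slow region*

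$$\Omega_\rho=\{x:\ \|x-x^*\|\le\rho,\ \ u(x)>0,\ \ \|\Pi f(x)\|\le\rho\|f(x)\|\}.$$

On this set $\|\Pi\sigma\|\le\rho\|\sigma\|+C\rho\phi(u)$, while (2.2) gives $|\langle\sigma,e\rangle|\le C\rho\|\sigma\|+Cu^{2p}$. Hence

$$\|\sigma(x)\|\le C\rho\,\phi(u(x))\qquad\text{for }x\in\Omega_\rho. \tag{2.4}$$

**Remark 2.4** Along a convergent fixed point iteration, $f(x_{k+1})=(M+o(1))f(x_k)$. As in the power method, the residuals either decay geometrically or align with $e$. So an orbit that converges sublinearly from the attracting side eventually lies in every $\Omega_\rho$. By the standard center manifold reduction [2], its error satisfies

$$\|x_k-x^*\|\sim\big((p-1)ak\big)^{-1/(p-1)}. \tag{2.5}$$

### 2.2 Anderson Acceleration

Fix $m\ge1$ and write $r_k=f(x_k)$. A *coefficient vector* is any $\beta=(\beta_0,\dots,\beta_m)\in\mathbb R^{m+1}$ with $\sum_j\beta_j=1$. At step $k$, for any sequence $(z_i)$, we write

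$$z[\beta]=\sum_{j=0}^m\beta_jz_{k-j}.$$

The depth $m$ algorithm, denoted AA($m$), is as follows.

Step 0: Choose an initial window $x_{-m},\dots,x_0$.

Step $k+1$, for $k=0,1,2,\dots$:

[a.] Find a coefficient vector $\alpha=\alpha^k$ that minimizes $\|r[\alpha]\|$.

[b.] Set $x_{k+1}=\sum_{j=0}^m\alpha_jg(x_{k-j})=x[\alpha]-r[\alpha]$.

Any minimizer may be used. The *standard start* from a single point, with a growing window, is the case $x_{-m}=\dots=x_0$, where the weights on repeated points are merged. A constant damping factor $s$ is covered by applying the results to $(1-s)I+sg$.

The exponent

$$\mu=\frac{2p-1}{3}$$

will appear throughout. Note that $\mu=1$ at a fold. *Safeguarded* AA($m$), with parameters $A>1+\frac2m$ and $\theta>0$, performs the minimization in [a.] subject to

$$\|\alpha\|_1\le A,\qquad \|x[\alpha]-x_k\|\le\theta\|r_k\|^{\mu/p}. \tag{2.6}$$

The feasible set is compact and convex, and it contains $(1,0,\dots,0)$. The first constraint is the cap used in [10], and $A=4$ is admissible for every $m$. At a fold, the second constraint bounds the extrapolation by $\theta\|r_k\|^{1/2}$.

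## 3 Anderson Acceleration with Sufficient Depth

In this section Assumption 2.1 and (1.1) hold, and $\bar q$ is a fixed number with $q<\bar q<\frac m{m+2}$. We write $u_k,v_k,\sigma_k$ for the quantities attached to $x_k$. With $h=(\phi^2)'\asymp u^{2p-1}$, we set

$$\phi_k=\phi(u_k),\qquad Z_k=\frac{\|\sigma_k\|^2}{h(u_k)},$$

and

$$\delta_k=\max_{0\le i,j\le m}|u_{k-i}-u_{k-j}|,\qquad S_k=\phi_k+\delta_k+\sum_{j=0}^mZ_{k-j}. \tag{3.1}$$

The quantity $Z_k$ expresses the transverse residual as a length. It is the distance along $\gamma$ that changes the squared residual norm by $\|\sigma_k\|^2$, to first order.

### 3.1 A One-Step Inequality

Call step $k$ *$\eta$-regular* if $u_k>0$, $\|x_{k-j}-x^*\|\le\eta$ for $0\le j\le m$, and

$$|u_{k-j}-u_k|\le\eta u_k^\mu\qquad\text{for }-1\le j\le m.$$

The next lemma says that if AA creates more transverse residual than a competitor, then it also moves farther along $\gamma$.

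**Lemma 3.1** *For all $A\ge1$ and $\zeta>0$ there is $\eta>0$ with the following property. Let $\alpha,\beta$ be coefficient vectors with $\|\alpha\|_1,\|\beta\|_1\le A$ and $\|r[\alpha]\|\le\|r[\beta]\|$. If $x_{k+1}=x[\alpha]-r[\alpha]$ and step $k$ is $\eta$-regular, then*

$$u_{k+1}+\phi_k+\bar q^{-2}Z_{k+1}\le u[\beta]+\|\beta\|_1\sum_{j=0}^m|\beta_j|Z_{k-j}+\zeta S_k. \tag{3.2}$$

*Proof* All $o(\cdot)$ terms refer to $\eta\to0$ and are uniform. Abbreviate $u=u_k$, $\delta=\delta_k$, $h=h(u_k)$, and put $N=(hS_k)^{1/2}$. Since $\mu\ge1$, we have $u_{k-j}=(1+o(1))u$ for $-1\le j\le m$. Hence $N=o(1)$, $\|\sigma_{k-j}\|=O(N)$ for $0\le j\le m$, and

$$N^2\ge c\,(u^{3p-1}+u^{2p-1}\delta).$$

Regularity gives $\delta=o(u)$ and $\delta^3=o(u^{2p-1})$. Therefore

$$u^{2p-1}+u^{p-1}\delta+\delta^2=o(N). \tag{3.3}$$

By (2.2), for $0\le j\le m$,

$$\|v_{k-j}\|=O(N),\qquad \sigma_{k-j}=(I-M)v_{k-j}+o(N). \tag{3.4}$$

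Put $\omega=(\delta+u^{p-1})N+N^2+u^{2p}$. From (3.3) and $u^{3p}=o(N^2)$ we get

$$\omega=o(N),\qquad u^p\omega=o(N^2). \tag{3.5}$$

Finally, (2.3) and $v_{k-j}\perp\gamma'(u_{k-j})$ show that

$$|\langle v_{k-j},\gamma'(t)\rangle|+|\langle\sigma_{k-j},\gamma'(t)\rangle|=O(\omega)\qquad\text{whenever }t-u=O(\delta+u^p). \tag{3.6}$$

*The least squares objective.* Let $\Gamma=\phi\gamma'$. Then $\Gamma'=O(u^{p-1})$, $\Gamma''=O(u^{p-2})$ and $2\langle\Gamma(u),\Gamma'(u)\rangle=h$. Taylor expansion gives

$$r[\beta]=\Gamma(u)+\Gamma'(u)(u[\beta]-u)+O(u^{p-2}\delta^2)+\sigma[\beta].$$

We square this and use (3.6) for the cross term. The remainder is $O(u^{2p-2}\delta^2+u^p\omega+u^{p-1}\delta N)$, so (3.3) and (3.5) yield

$$\|r[\beta]\|^2=\phi_k^2+h\,(u[\beta]-u)+\|\sigma[\beta]\|^2+o(N^2). \tag{3.7}$$

The same expansion holds for $\alpha$.

*The new iterate.* Each point $x_i$ of the window satisfies

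$$g(x_i)=\gamma(u_i-\phi_i)+v_i-\sigma_i+O(u^{2p}).$$

Let $\hat u=u[\alpha]-\phi[\alpha]=u[\alpha]-\phi_k+O(u^{p-1}\delta)$. Expanding $\gamma$ about $\hat u$, we find

$$x_{k+1}=\gamma(\hat u)+v[\alpha]-\sigma[\alpha]+O(\delta^2+u^{2p}).$$

The function $t\mapsto\langle x_{k+1}-\gamma(t),\gamma'(t)\rangle$ vanishes at $u_{k+1}$ and has derivative $-1+o(1)$. By (3.6), its value at $\hat u$ is $O(\omega+\delta^2)$. Hence $u_{k+1}-\hat u=O(\omega+\delta^2)$. Using $h\le Cu^p$ and (3.3)–(3.5), we conclude that

$$u_{k+1}=u[\alpha]-\phi_k+o(S_k),\qquad v_{k+1}=Mv[\alpha]+o(N). \tag{3.8}$$

Now (2.2) gives $\sigma_{k+1}=M(I-M)v[\alpha]+o(N)$. The vector $(I-M)v[\alpha]$ lies in $e^\perp$ and equals $\sigma[\alpha]+o(N)$. Therefore

$$\|\sigma_{k+1}\|^2\le\bar q^2\|\sigma[\alpha]\|^2+o(N^2). \tag{3.9}$$

*Conclusion.* Insert (3.7) in $\|r[\alpha]\|^2\le\|r[\beta]\|^2$, divide by $h$, and apply (3.8) and (3.9). This gives

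$$u_{k+1}+\phi_k+\bar q^{-2}\frac{\|\sigma_{k+1}\|^2}{h}\le u[\beta]+\frac{\|\sigma[\beta]\|^2}{h}+o(S_k).$$

By Cauchy–Schwarz, $\|\sigma[\beta]\|^2\le\|\beta\|_1\sum_j|\beta_j|\,\|\sigma_{k-j}\|^2$. Moreover, $\|\sigma_{k-j}\|^2/h=Z_{k-j}+o(S_k)$ for $-1\le j\le m$. This proves (3.2). □

### 3.2 A Momentum Functional

This subsection applies to arbitrary sequences $u_k\in\mathbb R$, $Z_k\ge0$ and $\phi_k>0$, with $\delta_k$ and $S_k$ defined by (3.1).

The basic competitor is linear extrapolation through the oldest and newest iterates,

$$\beta^0=\Big(1+\frac1m,\,0,\dots,0,\,-\frac1m\Big),\qquad L=\|\beta^0\|_1=1+\frac2m.$$

It satisfies $u[\beta^0]=u_k-V_k$, where $V_k=(u_{k-m}-u_k)/m$ is the mean speed over the window. Thus it preserves the speed along $\gamma$, while to leading order it multiplies the transverse residual by at most $qL$. Condition (1.1) is exactly $qL<1$.

Define

$$c_0=\frac{\bar q^{-2}-L^2}{m+1}>0,\qquad n_j=\sum_{i=j}^m\big(L|\beta_i^0|+c_0\big),$$

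so that $c_0\le n_j\le n_0=\bar q^{-2}$. The functional is

$$\Phi_k=P_k-Q_k,\qquad P_k=\frac1m\sum_{j=1}^m(u_{k-j}-u_k),\qquad Q_k=\sum_{j=0}^mn_jZ_{k-j}.$$

It obeys

$$|\Phi_k|+\phi_k\le\bar q^{-2}S_k. \tag{3.10}$$

We need a small perturbation of $\beta^0$. Given $A>L$, fix $0<\nu\le\frac14\min\{1,c_0\bar q^2\}$ so small that $\|\beta-\beta^0\|_1\le8\nu$ implies

$$\|\beta\|_1\le A,\qquad \|\beta\|_1|\beta_j|\le L|\beta^0_j|+\frac{c_0}2\quad(0\le j\le m). \tag{3.11}$$

For $0\le\ell\le2\delta_k$, construct $\beta^1$ from $(1,0,\dots,0)$ by adding $\ell/\delta_k$ at an index where $u_{k-j}$ is smallest and subtracting it at an index where $u_{k-j}$ is largest. If $\delta_k=0$, make no change. Then $\|\beta^1\|_1\le5$ and $u[\beta^1]=u_k-\ell$. Set

$$\beta(\ell)=(1-\nu)\beta^0+\nu\beta^1.$$

This vector satisfies (3.11), and

$$u[\beta(\ell)]=u_k-(1-\nu)V_k-\nu\ell. \tag{3.12}$$

**Lemma 3.2** *If (3.2) holds for $\beta=\beta(\ell)$, then*

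$$\Phi_{k+1}-\Phi_k\ge\phi_k+\nu(\ell-V_k)+\frac{c_0}2\sum_{j=0}^mZ_{k-j}-\zeta S_k. \tag{3.13}$$

*In particular, if $\ell=2\delta_k$ and $\zeta\le\nu/2$, then $\Phi_{k+1}-\Phi_k\ge\frac\nu2S_k$.*

*Proof* The definitions give

$$\Phi_{k+1}-\Phi_k=u_k-V_k-u_{k+1}-\bar q^{-2}Z_{k+1}+\sum_{j=0}^m\big(L|\beta_j^0|+c_0\big)Z_{k-j}.$$

Now (3.13) follows from (3.2), (3.11) and (3.12). For the last claim, use $V_k\le\delta_k$ and $\nu\le\min\{1,c_0/2\}$. □

Growth of this kind is exponential, whatever the initial sign of $\Phi_k$.

**Lemma 3.3** *Let $0<c_1\le1$, $c_2=c_1\bar q^2/2$ and $\xi_k=\Phi_k/\phi_k$. If $\Phi_{k+1}-\Phi_k\ge c_1S_k$ and $|\phi_k/\phi_{k+1}-1|\le c_2/2$, then*

$$\xi_{k+1}\ge\xi_k+c_2(|\xi_k|+1). \tag{3.14}$$

*If (3.14) holds for $n$ consecutive steps, starting from a value at least $-R$ and ending at a value at most $R$, where $R\ge0$, then*

$$n\le1+\frac{2\log(1+R)}{\log(1+c_2)}.$$

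*Proof* By (3.10), $\Phi_{k+1}/\phi_k\ge\xi_k+2c_2(|\xi_k|+1)$. The right side has modulus at most $2(|\xi_k|+1)$, so multiplying by $\phi_k/\phi_{k+1}$ gives (3.14).

Under (3.14) the sequence increases. While $\xi_k<0$, we have $1-\xi_{k+1}\le(1-c_2)(1-\xi_k)$. Once $\xi_k\ge0$, we have $1+\xi_{k+1}\ge(1+c_2)(1+\xi_k)$. Each phase lasts at most $\log(1+R)/\log(1+c_2)$ steps, and one step joins them. □

### 3.3 Without Safeguards

We first consider AA($m$) itself, under the bounded coefficient assumption of [14, 15].

**Theorem 3.4** (Slow convergence is excluded) *Let Assumption 2.1 hold with $q<\frac m{m+2}$. Let $(x_k)$ be an AA($m$) sequence with bounded coefficients such that $x_k\to x^*$ and $u_k>0$ for all large $k$. Then there are $\eta,C>0$ such that, for every large $k$,*

$$|u_{j+1}-u_j|>\eta u_j^\mu\qquad\text{for some } j \text{ with } k\le j\le k+C\log(1/u_k). \tag{3.15}$$

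*Consequently:*

*(a) If $p=2$, the convergence is not sublinear.*

*(b) If $u_k$ is eventually nonincreasing, then*

$$\|x_k-x^*\|=O(e^{-c\sqrt k})\quad\text{for }p=2,\qquad \|x_k-x^*\|=O\Big(\Big(\frac{\log k}k\Big)^{\frac3{2p-4}}\Big)\quad\text{for }p\ge3.$$

*Proof* Take $A\ge4$ to be a bound for $\|\alpha^k\|_1$. Let $\eta$ be small and $k$ large, and suppose that

$$|u_{j+1}-u_j|\le\eta u_j^\mu\qquad\text{for }k\le j<k+m+n.$$

Then the $n$ steps $k+m,\dots,k+m+n-1$ are $2m\eta$-regular. The AA coefficients minimize over all coefficient vectors, so Lemmas 3.1–3.3 give (3.14) at these steps, with $c_1=\nu/2$.

Every $u_j$ involved is at least $\underline u=(1-\eta)^{m+n}u_k$, and so $|\xi_j|\le C\underline u^{\,1-3p}$. Lemma 3.3 now gives

$$n\le C\log(1/u_k)+C\eta(m+n),$$

with $C$ independent of $\eta$. For small $\eta$ this implies $n\le C\log(1/u_k)$, which proves (3.15).

To pass from $u_k$ to the error, put $t_k=\|(I-M)(x_k-x^*)\|$, so that $\|x_k-x^*\|\asymp t_k+u_k$. Linearizing $g$ at $x^*$ and using $\|r[\alpha]\|\le\|r_k\|$ gives

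$$t_{k+1}\le qt_k+C\max_{0\le j\le m}\|x_{k-j}-x^*\|^2\le qt_k+o(1)\max_{0\le j\le m}(t_{k-j}+u_{k-j})$$

as $k\to\infty$. Suppose that $b_k>0$, $b_{k+1}/b_k\to1$ and $u_k=O(b_k)$. Dividing by $b_{k+1}$ and using $q<1$, we find first that $t_k/b_k$ is bounded, and then that

$$t_k=o(b_k). \tag{3.16}$$

For (a), suppose that the convergence is sublinear, and take $b_k=\|x_k-x^*\|$. By (3.16), $u_k\sim b_k$, and so $u_{k+1}/u_k\to1$. This contradicts (3.15), because $\mu=1$.

For (b), monotonicity and (3.15) show that, for large $i$, at most $Ci\,2^{i(\mu-1)}$ indices $k$ have $2^{-i-1}<u_k\le2^{-i}$. Summing over $i$ gives

$$k\le C\log^2(1/u_k)\quad\text{if }\mu=1,\qquad k\le Cu_k^{1-\mu}\log(1/u_k)\quad\text{if }\mu>1.$$

Since $\mu-1=(2p-4)/3$, the stated bounds hold for $u_k$. By (3.16) they also hold for the error. □

### 3.4 With Safeguards

Theorem 3.4 assumes convergence, because the long steps in (3.15) leave the range of Lemma 3.1. The constraints (2.6) keep every step in that range. We can then prove convergence and obtain a better rate.

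**Theorem 3.5** (Convergence rates) *Let Assumption 2.1 hold with $q<\frac m{m+2}$, and let $A>1+\frac2m$. There are $\theta_0,c,C>0$, depending on $g$, $m$ and $A$, such that the following holds for $0<\theta\le\theta_0$. Let the initial window lie in $\Omega_{\theta^2}$ and satisfy*

$$\|x_{i+1}-x_i\|\le\theta\|r_i\|^{\mu/p}\qquad(-m\le i<0).$$

*In particular, the standard start from any $x_0\in\Omega_{\theta^2}$ is allowed. Then safeguarded AA($m$) converges to $x^*$, with the following rates.*

*(a) If $p=2$, there is $k_0\le C\log(1/u_0)$ such that*

$$\|x_k-x^*\|\le C(1-c\theta)^{k-k_0}\|x_0-x^*\|\qquad\text{for all }k\ge k_0.$$

*(b) If $p\ge3$, then $\|x_k-x^*\|\asymp(\theta k)^{-3/(2p-4)}$ as $k\to\infty$.*

**Remark 3.6** Consider gradient descent at a minimizer where the Hessian has a one-dimensional kernel, with the rest of its spectrum in $[\lambda_1,\lambda_2]\subset(0,\infty)$. For the step size $2/(\lambda_1+\lambda_2)$, condition (1.1) holds as soon as $m+1>\lambda_2/\lambda_1$. A quartic valley has $p=3$, and the error then improves from $k^{-1/2}$ to $k^{-3/2}$.

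*Proof* Here $o(\cdot)$ refers to $\theta\to0$, uniformly in $k$ and in the initial window. Put $D_k=\theta\phi_k^{\mu/p}\asymp\theta u_k^\mu$. We show by induction that

$$0<u_i\le2u_0,\qquad Z_i\le\sqrt\theta\,u_i,\qquad |u_i-u_{i-1}|\le\Big(1+\frac\nu{10}\Big)D_{i-1} \tag{3.17}$$

for all $i\ge-m$, where the last bound is required only for $i>-m$. For $i\le0$ this follows from (2.4), the hypothesis on the window, and the fact that $u(\cdot)$ has Lipschitz constant $1+o(1)$. Assume (3.17) for $i\le k$.

*Step 1: The next step is regular.* For $k-m\le i\le k$, (3.17) and (2.2) give

$$u_i=(1+o(1))u_k,\qquad \|\sigma_i\|+\|v_i\|=o(\phi_k).$$

Since $u_k\le C\theta^2$ and $p-\mu\ge1$, we also have $\phi_k=o(D_k)$. Hence, whenever $\|\beta\|_1\le A$,

$$\theta\|r_k\|^{\mu/p}=(1+o(1))D_k,\qquad \|x[\beta]-x_k\|=|u[\beta]-u_k|+o(D_k),\qquad \|r[\beta]\|=o(D_k). \tag{3.18}$$

By (2.6), it follows that $|u_{k+1}-u_k|\le(1+o(1))D_k$. This proves the third bound of (3.17) for $i=k+1$, as well as $u_{k+1}=(1+o(1))u_k>0$. Step $k$ is therefore $C\theta$-regular, and (3.2) holds with $\zeta=o(1)$ for every feasible $\beta$.

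Take $\beta=(1,0,\dots,0)$. Since $S_k\le C\sqrt\theta\,u_k$ and $D_k\le C\theta u_k$,

$$Z_{k+1}\le\bar q^2\big(Z_k+2D_k+o(S_k)\big)\le(\bar q^2+o(1))\sqrt\theta\,u_k\le\sqrt\theta\,u_{k+1}.$$

This is the second bound of (3.17).

*Step 2: The functional grows or is already large.* Write $D=D_k$ and take $\ell=\min\{2\delta_k,\,0.8D\}$. By (3.12) and (3.17),

$$|u[\beta(\ell)]-u_k|\le\Big((1-\nu)\Big(1+\frac\nu{10}\Big)+0.8\nu+o(1)\Big)D\le\Big(1-\frac\nu{10}+o(1)\Big)D.$$

So $\beta(\ell)$ is feasible by (3.18), and (3.13) applies. We claim that, for some $c_1\in(0,1]$ independent of $\theta$ and $k$,

$$\Phi_{k+1}-\Phi_k\ge c_1S_k\qquad\text{or}\qquad\Phi_{k+1}\ge\tfrac15D_{k+1}. \tag{3.19}$$

Consecutive values of $u$ in the window differ by at most $1.1D$. In particular, $|V_k|\le1.1D$ and $\delta_k\le1.1mD$.

Suppose first that $V_k\le0.6D$. If $\ell=2\delta_k$, then $\ell-V_k\ge\delta_k$. If $\ell=0.8D$, then $\ell-V_k\ge0.2D\ge\delta_k/(6m)$. In both cases (3.13) gives the first alternative.

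Suppose next that $V_k>0.6D$. Then $\ell=0.8D$ and $\ell-V_k\ge-0.3D$. Averaging the inequalities $u_{k-j}-u_k\ge mV_k-1.1(m-j)D$ over $1\le j\le m$ gives

$$P_k\ge0.6mD-0.55(m-1)D\ge0.6D.$$

There are two subcases.

- If $Q_k\ge0.3D$, then $0.3D\le\bar q^{-2}\sum_jZ_{k-j}$. Hence $0.3\nu D\le\frac{c_0}4\sum_jZ_{k-j}$ and $\delta_k\le C\sum_jZ_{k-j}$. Again (3.13) gives the first alternative.
- If $Q_k<0.3D$, then $\Phi_k\ge0.3D$ and $S_k=O(D)$. Now (3.13) gives $\Phi_{k+1}\ge(0.3-0.3\nu-o(1))D$. Since $\nu\le\frac14$, this implies the second alternative.

*Step 3: Closing the induction.* Let $\Phi^-=\max\{-\Phi,0\}$. By (3.10), either alternative in (3.19) implies $\Phi_{k+1}^-\le(1-c_1\bar q^2)\Phi_k^-$. The same holds at all earlier steps, so

$$\sum_{i=0}^{k+1}\Phi_i^-\le C|\Phi_0|=o(u_0).$$

Define $W_i=\sum_{j=0}^{m-1}\frac{m-j}mu_{i-j}$. Then, for $0\le i\le k+1$,

$$W_i=\frac{m+1}2(1+o(1))u_i,\qquad W_{i-1}-W_i=P_i\ge\Phi_i. \tag{3.20}$$

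Thus $W_{k+1}\le W_0+o(u_0)$, which gives $u_{k+1}\le2u_0$. The induction is complete.

*Step 4: The rates.* Let $\chi_k=D_k/(5\phi_k)$, so that $\chi_{k+1}=(1+o(1))\chi_k$. By (3.19) and Lemma 3.3, at every step either (3.14) holds or $\xi_{k+1}\ge\chi_{k+1}$. It follows that once $\xi_k\ge\chi_k$, this remains true.

If $\xi_k<\chi_k$ for $1\le k\le n$, then (3.14) holds for the first $n$ steps. Lemma 3.3 applies with $R=Cu_0^{1-p}(1+o(1))^n$ and gives $n\le C\log(1/u_0)$. So there is $k_0\le C\log(1/u_0)$ such that $\Phi_k\ge D_k/5$ for all $k\ge k_0$.

Since also $P_k\le CD_k$, (3.20) yields

$$W_{k-1}-W_k\asymp\theta W_{k-1}^\mu\qquad(k\ge k_0).$$

For $\mu=1$ this is geometric decay. For $\mu>1$ it gives $W_k^{1-\mu}-W_{k-1}^{1-\mu}\asymp\theta$. As $\|x_k-x^*\|\asymp u_k\asymp W_k$, both (a) and (b) follow. □

## 4 Anderson Acceleration with Insufficient Depth

We now show that $\frac m{m+2}$ cannot be replaced by a larger number in Theorems 3.4 and 3.5. The obstruction is a small transverse oscillation that changes sign across the window.

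Let $X=\mathbb R\times\mathbb R^m$ with the Euclidean norm, let $\mathbf 1=(1,\dots,1)\in\mathbb R^m$, and define the orthogonal matrix $U$ by

$$U(z_1,\dots,z_m)=(z_2,\dots,z_m,-z_1).$$

Then $U^m=-I$. For $0\le j\le m$, the vector $U^{-j}\mathbf 1$ has its first $j$ entries equal to $-1$ and the others equal to $1$. We parametrize coefficient vectors by $\tau_i=-\sum_{j\ge i}\beta_j$ for $1\le i\le m$, so that

$$z[\beta]=z_k+\sum_{i=1}^m\tau_i(z_{k-i+1}-z_{k-i}).$$

For $0<q<1$ put $\tau^*=\frac{1-q}{2q}$. Then

$$1+2\tau^*=\frac1q,\qquad\text{and}\qquad m\tau^*<1\iff q>\frac m{m+2}. \tag{4.1}$$

**Lemma 4.1** *Let $1\le n\le m$ and $s>0$. Suppose that*

$$r_{k-j}=s\Big(F_j(t),\ \sqrt{qt/2}\;G_j(t)\,U^{k-j}\mathbf 1\Big),\qquad0\le j\le n,$$

*where $F_j(t)=1+jt+O(t^2)$ and $G_j(t)=1+O(t)$ are scalar functions, analytic at $0$. For small $t>0$, the norm $\|r[\beta]\|$ has a unique minimizer over $\tau_1,\dots,\tau_n$, the other $\tau_i$ being zero. This minimizer is independent of $k$ and $s$, extends analytically to $t=0$, and there equals $(\tau^*,\dots,\tau^*)$.*

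*Proof* The vector $U^{1-i}\mathbf 1-U^{-i}\mathbf 1$ is twice the $i$th coordinate vector. Hence $t^{-1}(s^{-2}\|r[\beta]\|^2-1)$ is a quadratic polynomial in $\tau$, independent of $k$ and $s$, whose coefficients are analytic in $t$. At $t=0$ it equals

$$\sum_{i=1}^m\Big(-2\tau_i+\frac q2(1+2\tau_i)^2\Big).$$

This has a positive definite Hessian and is minimized when $1+2\tau_i=1/q$ for $i\le n$. □

**Theorem 4.2** (Sharpness of the threshold) *Let $m\ge1$, $p\ge2$ and $\frac m{m+2}<q<1$. There are a $C^\infty$ map $g$ on $\mathbb R^{m+1}$, satisfying Assumption 2.1 with these values of $p$ and $q$, and a point $x_0$ with the following properties. The AA($m$) sequence with standard start $x_0$ is unique, has bounded coefficients, and converges to $x^*$ with $u_k$ strictly decreasing. Its error satisfies*

$$\|x_k-x^*\|\sim\big((p-1)a\kappa k\big)^{-1/(p-1)},\qquad\kappa=\frac{2q}{(m+2)q-m}. \tag{4.2}$$

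*Moreover, for any $A>1+\frac2m$ and any small $\theta>0$, every sufficiently late tail of this sequence is a safeguarded AA($m$) sequence whose initial window meets the conditions of Theorem 3.5.*

**Remark 4.3** Comparing (4.2) with (2.5), one AA step is asymptotically worth $\kappa$ fixed point steps. This factor tends to infinity as $q$ decreases to the threshold, and to one as $q\to1$.

*Proof* We prescribe the residuals, compute the iterates that AA would produce from them, and then construct $g$ by interpolation. Call a sequence *expandable* if it has a full asymptotic series in nonnegative integer powers of $1/k$.

*Step 1: Residuals and coefficients.* Let $b=\frac p{p-1}$. We start the indexing at a large integer $K$, which does not affect (4.2). Set

$$r_k=k^{-b}\Big(1,\ \sqrt{\frac{qb}{2k}}\;U^k\mathbf 1\Big),\qquad k\ge K.$$

Lemma 4.1 applies with $t=b/k$, $F_j=(1-jt/b)^{-b}$, $G_j=(1-jt/b)^{-b-1/2}$ and $n=\min\{m,k-K\}$. For large $K$ the minimizers $\tau_i(k)$, $1\le i\le n$, are therefore unique and positive, and they are expandable with limit $\tau^*$. The minimal residual $y_k=r[\alpha^k]$, with $y_K=r_K$, has a positive first component.

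*Step 2: Iterates.* Choose any $x_K$ and define $x_{k+1}=x[\alpha^k]-y_k$. The differences $d_k=x_k-x_{k+1}$ satisfy

$$d_k=\sum_i\tau_i(k)d_{k-i}+y_k. \tag{4.3}$$

In particular, their first components are positive.

We use the following fact. Suppose $z_k=\sum_{i=1}^mT_i(k)z_{k-i}+H_k$, where the matrices $T_i(k)$ and vectors $H_k$ are expandable and $\sum_i\|T_i(\infty)\|<1$. Then $z_k$ is expandable. Indeed, $I-\sum_iT_i(\infty)$ is invertible, so there is a formal series solution. The difference between $z_k$ and a long enough truncation satisfies the same recurrence with forcing $O(k^{-l})$, for any prescribed $l$. Since the recurrence is eventually a contraction, induction shows that this difference is $O(k^{-l})$.

Write $d_k=(d_k',d_k'')\in\mathbb R\times\mathbb R^m$. By (4.1) and (4.3), the fact applies to $k^bd_k'$ and to $k^{b+1/2}U^{-k}d_k''$. The first of these tends to $1/(1-m\tau^*)=\kappa$. Since $b>1$, the sequence $x_k$ converges, and we translate it so that its limit is $0$.

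Write $x_k=(u_k,v_k)$. Then $u_k$ decreases strictly to zero. By the Euler–Maclaurin formula,

$$k^{1/(p-1)}u_k\ \text{ is expandable, with limit }(p-1)\kappa. \tag{4.4}$$

The sequence $z_k=k^{b+1/2}U^{-k}v_k$ is also expandable. To see this, note that $I-U$ is invertible, so the equation $v_k-v_{k+1}=d_k''$ has a formal solution of the required form. The difference between $v_k$ and a long enough truncation tends to zero and has increments $O(k^{-l})$, so it is $O(k^{1-l})$.

Let $z$ be the limit of $z_k$, and put $b_0=\sqrt{qb/2}$. Passing to the limit in the second component of $x_{k+1}=x[\alpha^k]-y_k$ gives

$$Uz=z+\tau^*(z-U^{-m}z)-(1+2\tau^*)b_0\mathbf 1=\frac{z-b_0\mathbf 1}q.$$

Thus $z=b_0(I-qU)^{-1}\mathbf 1$.

*Step 3: The map.* The vectors $U^{-j}\mathbf 1$, $0\le j<m$, form a basis of $\mathbb R^m$. Hence $z_k=R_k\mathbf 1$ for a unique matrix $R_k$ that is a polynomial in $U$. These matrices are expandable, with limit $b_0(I-qU)^{-1}$. For large $k$ define

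$$a_k=k^{-b}u_k^{-p},\qquad B_k=b_0R_k^{-1}.$$

Since $B_k$ commutes with $U$, we have $r_k=(a_ku_k^p,\,B_kv_k)$. Both $a_k$ and $B_k$ are expandable, with limits $a=((p-1)\kappa)^{-p}$ and $I-qU$.

By (4.4), $1/k$ has an asymptotic power series in $u_k^{p-1}$. So $a_k$ and $B_k$ have asymptotic power series in $u_k$. Borel's lemma provides smooth functions $\tilde a(u)$ and $\tilde B(u)$ with these Taylor series at $0$. The discrepancies $a_k-\tilde a(u_k)$ and $B_k-\tilde B(u_k)$ decay faster than every power of $1/k$, while $u_k-u_{k+1}\asymp k^{-b}$. We can therefore remove them with disjointly supported bump functions whose sum is smooth and flat at $0$. After this correction,

$$f(u,v)=\big(\tilde a(u)u^p,\ \tilde B(u)v\big)$$

satisfies $f(x_k)=r_k$ for all large $k$. The points $x_k$ are distinct and accumulate only at $0$. Finitely many further bumps, supported away from $0$, give $f(x_k)=r_k$ for all $k\ge K$.

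Then $(x_k)$ is the AA($m$) sequence of $g=I-f$ with standard start $x_K$. We have $g'(0)=\operatorname{diag}(1,qU)$ and $\gamma_0(t)=\gamma(t)=(t,0)$. Near $0$ the first component of $f$ is independent of $v$, so all of Assumption 2.1 holds. Since $\|v_k\|=o(u_k)$, (4.4) is equivalent to (4.2).

*Step 4: The safeguards are inactive.* As $k\to\infty$, we have $\|\alpha^k\|_1\to1+2\tau^*<1+\frac2m$. Both $\|x[\alpha^k]-x_k\|$ and $\|x_{k+1}-x_k\|$ are $O(\|r_k\|)=o(\|r_k\|^{\mu/p})$. Finally, $\|\Pi r_k\|/\|r_k\|\to0$, so the iterates eventually lie in $\Omega_{\theta^2}$. This proves the last statement. □

## 5 Nearly Singular Affine Iterations

The same threshold appears when the eigenvalue $1$ is replaced by $1-\varepsilon$. The fixed point iteration then needs about $\varepsilon^{-1}\log2$ steps to halve a residual in the slow direction. For affine maps there are no higher order terms to control, so we can treat AA($m$) with no assumption on its coefficients.

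**Theorem 5.1** (Affine maps) *Let $m\ge1$ and $q,\varepsilon\in(0,1)$. Consider maps $g(x)=x^*+M(x-x^*)$ for which $Me=M^*e=(1-\varepsilon)e$ for some unit vector $e$, and $\|M|_{e^\perp}\|\le q$.*

*(a) If $q<\frac m{m+2}$, there is $C=C(m,q)$ such that every AA($m$) sequence for every such map, from any initial window, satisfies*

$$\|r_{k+n}\|\le\tfrac12\|r_k\|\qquad\text{for all }k\ge0\text{ and }n\ge C\log(2/\varepsilon).$$

*(b) If $q>\frac m{m+2}$, there is $C=C(m,q)$ such that, for every small $\varepsilon$, some such map on $\mathbb R^{m+1}$ and some initial window give*

$$\|r_k\|\ge(1-C\varepsilon)^k\|r_0\|>0\qquad\text{for all }k\ge0.$$

*Proof* (a) Let $y_k=r[\alpha^k]$. This is the point of least norm in an affine space containing $r_k$, and $r_{k+1}=My_k$. Hence

$$\|r_k\|^2-\|y_k\|^2=\|r_k-y_k\|^2,\qquad\|y_k\|^2-\|r_{k+1}\|^2\ge(1-q^2)\|\Pi y_k\|^2. \tag{5.1}$$

In particular, the residual norms are nonincreasing. By scaling and shifting the index, it suffices to find $\eta=\eta(m,q)>0$ such that $\|r_0\|=1$ and $\|r_n\|>1-\eta$ force $n\le C\log(2/\varepsilon)$. Below, $o(1)$ refers to $\eta\to0$.

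In this proof we set

$$u_k=\langle r_k,e\rangle,\qquad\sigma_k=\Pi r_k,\qquad Z_k=\tfrac12\|\sigma_k\|^2,\qquad\phi_k=\varepsilon.$$

By (5.1), $\|r_k-y_k\|$ and $\|\Pi y_k\|$ are $o(1)$ for $0\le k<n$. So for $1\le k\le n$ we have $\|\sigma_k\|=o(1)$ and $|u_k|=1+o(1)$, and the sign of $u_k$ is constant. We may take it to be positive.

Let $m<k<n$ and $\|\beta\|_1\le4$, and put $u'=\langle y_k,e\rangle$. Both $u'$ and $u[\beta]$ equal $1+o(1)$. From $\|y_k\|^2\le\|r[\beta]\|^2$ and convexity of the square,

$$2u[\beta]\,(u'-u[\beta])+\|\Pi y_k\|^2\le\|\sigma[\beta]\|^2\le2\|\beta\|_1\sum_j|\beta_j|Z_{k-j}.$$

We also have $u'=u_{k+1}+\varepsilon u'$ and $\|\sigma_{k+1}\|\le q\|\Pi y_k\|$. Fix $\bar q\in(q,\frac m{m+2})$, so that $q^2u[\beta]\le\bar q^2$ for small $\eta$. Dividing by $2u[\beta]$ then gives (3.2) with $\zeta=o(1)$.

Lemmas 3.2 and 3.3 now apply with $A=4$. Since $|\Phi_k|\le1$ for $m<k\le n$, we may take $R=1/\varepsilon$. This gives $n\le C\log(2/\varepsilon)$.

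(b) Fix $q_1\in(\frac m{m+2},q)$ and let $\tau^*=\frac{1-q_1}{2q_1}$. For small $t>0$ prescribe

$$r_k=\exp(-tk)\big(1,\ \sqrt{q_1t/2}\;U^k\mathbf 1\big),\qquad k\ge-m.$$

By Lemma 4.1, the minimizing coefficient vector $\alpha$ is unique, independent of $k$ and continuous in $t$, and $\tau_i\to\tau^*$ as $t\to0$. The minimal residual is

$$y_k=\exp(-tk)\big(\lambda,\ \sqrt{q_1t/2}\;U^kR\mathbf 1\big),$$

where

$$\lambda=\sum_j\alpha_j\exp(jt)=1-m\tau^*t+O(t^2),\qquad R=\sum_j\alpha_j\exp(jt)U^{-j}=q_1^{-1}I+O(t).$$

Define $M=\exp(-t)\operatorname{diag}(\lambda^{-1},UR^{-1})$. Then $My_k=r_{k+1}$, so $x_k=(I-M)^{-1}r_k$ is the AA($m$) sequence of $g(x)=Mx$ with this initial window.

The second block of $M$ tends to $q_1U$, so its norm is at most $q$ for small $t$. The first block is $1-\varepsilon$ with $\varepsilon=(1-m\tau^*)t+O(t^2)$. By (4.1) and continuity, this takes every small positive value, and $t\le C\varepsilon$. The claim follows from $\|r_k\|=\exp(-tk)\|r_0\|$. □

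## 6 Conclusions

For smooth iterations with one neutral direction that splits off orthogonally, the worst case effect of AA is decided by comparing $m+1$ with $\frac{1+q}{1-q}$. With a longer window, AA with bounded coefficients cannot converge sublinearly to a fold from the attracting side, and the safeguarded method converges R-linearly from the slow region. With a shorter window, AA may save only a constant factor. For nearly singular affine maps, the same comparison separates logarithmic from linear dependence on $1/\varepsilon$.

Several questions remain. The case of equality in (1.1) is not covered. The threshold is sharp as a condition on the norm $q$, but the examples of Sect. 4 are not self-adjoint when $m\ge2$, so a smaller depth may suffice for gradient iterations. The bound $\theta_0$ depends on the problem, and we have not proved that the unsafeguarded method converges for nonlinear maps. Finally, the analysis allows only one slow direction, so it makes no claim about iterations with many slow modes, as the Bingham iteration of [14] may have. Finding the corresponding threshold for several neutral directions is the natural next problem.
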